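# A Jung theorem for multi-output support vector regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar response, Bi and Bennett showed that an ε-tube exists exactly when the convex hulls of the data shifted by ±ε can be separated. We ask what separability guarantees when the response is a vector and the tube has a round cross-section. Even if the hulls are separable for every direction of the shift, the tube may have to be wider than ε. For two responses and any even number $n$ of predictors, we prove that the worst-case factor is exactly $\frac{2}{n+3}\cot\frac{\pi}{2(n+3)}$. The case $n=0$ is Jung's theorem in the plane, and the limit is Grünbaum's projection constant $4/\pi$. For odd $n$ we determine the factor up to $O(n^{-3})$. The result covers soft tubes, and it gives the largest projection constant of a Euclidean plane in a normed space of any odd dimension. For any number of responses the factor is at most $\sqrt{n+2}$.

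*Keywords:* Support vector machines; Multi-output regression; Jung's theorem; Projection constants

## 1. Introduction

Support vector regression (SVR) fits a tube about the training data. Bi and Bennett [2] gave it a geometric foundation by making two copies of the data, one with the response raised by ε and one with the response lowered by ε. A hard ε-tube exists if and only if the convex hulls of the two copies are separable. Regression thereby becomes classification, with no loss in the size of the tube.

Multi-output SVR measures a vector of residuals by its Euclidean norm [18], so the cross-section of the tube is a ball. The data can now be shifted in any direction of the response space, and each direction gives a classification problem. Suppose that all of these problems are separable. How wide must the tube be?

Let $J(n,m)$ be the worst-case factor by which ε must be enlarged when there are $n$ predictors and $m$ responses. The theorem of [2] says that $J(n,1)=1$. Two other cases are classical. With no predictors, the question compares the radius of a set with half its diameter, and Jung's theorem [10] gives $J(0,2)=2/\sqrt3$. With arbitrarily many predictors it becomes a question about projections onto a Euclidean space, for which Grünbaum [7] and Rutovitz [17] found the sharp constant. For two responses that constant is $4/\pi$.

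We know of no earlier sharp value between these two ends. Projection constants in spaces of a given dimension have been studied extensively [1,5,12], but for subspaces with an arbitrary norm. For planes, the sharp bound of that kind is $4/3$ [3], which exceeds $4/\pi$. Write

$$\gamma_q=\frac2q\cot\frac{\pi}{2q}.$$

This paper makes the following contributions.

- We prove that $J(n,2)=\gamma_{n+3}$ for every even $n$. The smallest tube can have $2n+3$ essential support vectors, but the worst case already occurs with $n+3$ points. For odd $n$ we obtain close bounds and leave the exact value open.
- The same constant is sharp for soft tubes, and for passing from tubes about every $n+2$ points to a tube about all the data.
- For odd $d\ge3$, a Euclidean plane in a $d$-dimensional normed space is the range of a projection of norm at most $\gamma_d$, and this is sharp.
- We show that $J(n,m)\le\sqrt{n+2}$ for every $m$.

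Section 2 describes when the shifted hulls can be separated, and Section 3 constructs the worst data. Section 4 proves the matching upper bound. Soft tubes and projections are treated in Section 5, and larger numbers of responses in Section 6. The last section discusses what remains open. An inequality for polygons drawn about an ellipse is proved in the appendix.

## 2. When can the shifted hulls be separated?

The data are $(\mathbf x_i,\mathbf y_i)\in\mathbb R^n\times\mathbb R^m$, $i=1,\ldots,\ell$. A prime denotes the transpose, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e$ is a vector of ones. The matrices $\mathbf X$ and $\mathbf Y$ have rows $\mathbf x_i'$ and $\mathbf y_i'$. We absorb the intercept by writing $\hat{\mathbf x}_i=(1,\mathbf x_i')'\in\mathbb R^{n+1}$.

A *hard ε-tube* is given by a matrix $\mathbf W$ with $\|\mathbf y_i-\mathbf W\hat{\mathbf x}_i\|\le\varepsilon$ for all $i$. Let $\varepsilon_0$ be the size of the smallest one. For a unit vector $\mathbf p\in\mathbb R^m$, the shifted data sets are

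$$\mathscr D^{\pm}(\mathbf p)=\{(\mathbf x_i,\mathbf y_i\pm\varepsilon\mathbf p),\ i=1,\ldots,\ell\}.$$

**Definition 1** (Separation threshold). The threshold $\varepsilon_s$ is the largest $\varepsilon\ge0$ for which the convex hulls of $\mathscr D^+(\mathbf p)$ and $\mathscr D^-(\mathbf p)$ meet for some unit vector $\mathbf p$. The constant $J(n,m)$ is the least number such that $\varepsilon_0\le J(n,m)\,\varepsilon_s$ for all finite data sets in $\mathbb R^n\times\mathbb R^m$.

Thus the hulls are strictly separable in every direction exactly when $\varepsilon>\varepsilon_s$. Padding the data with zeros shows that $J$ is nondecreasing in both arguments.

The threshold can be read from the space of affine dependencies of the predictors,

$$\mathscr A=\Big\{\mathbf a\in\mathbb R^\ell\ \Big|\ \sum_i a_i\hat{\mathbf x}_i=0\Big\}.$$

A *circuit* is a minimal set of data points whose vectors $\hat{\mathbf x}_i$ are linearly dependent. It has at most $n+2$ points.

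**Theorem 2** (Conditions for separability). *We have*

$$\varepsilon_s=\max\{\|\mathbf Y'\mathbf a\|\mid \mathbf a\in\mathscr A,\ \|\mathbf a\|_1\le1\}.\tag{1}$$

*For $\varepsilon>0$ the following are equivalent:*

(i) $\varepsilon\ge\varepsilon_s$;

(ii) *for each unit vector $\mathbf p$, the scalar data $(\mathbf x_i,\mathbf p'\mathbf y_i)$ have a hard ε-tube;*

(iii) *every circuit has a hard ε-tube.*

**Proof.** The two hulls meet if and only if there are probability vectors $\mathbf u,\mathbf v$ with $\mathbf X'\mathbf u=\mathbf X'\mathbf v$ and $\mathbf Y'(\mathbf v-\mathbf u)/2=\varepsilon\mathbf p$. Subject to the first equation, $(\mathbf v-\mathbf u)/2$ ranges over all $\mathbf a\in\mathscr A$ with $\|\mathbf a\|_1\le1$. This proves (1).

For a scalar response, Theorem 2 of [2] states that an ε-tube exists if and only if the maximum in (1) is at most ε. Applying it to each response $\mathbf Y\mathbf p$ shows that (i) and (ii) are equivalent.

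A circuit carries one dependency $\mathbf a$, up to scale. Any tube about the circuit has size at least $\|\mathbf Y'\mathbf a\|/\|\mathbf a\|_1$, since $\mathbf Y'\mathbf a=\sum_i a_i(\mathbf y_i-\mathbf W\hat{\mathbf x}_i)$. This size is attained. Indeed, if $\mathbf r_i=\operatorname{sgn}(a_i)\mathbf Y'\mathbf a/\|\mathbf a\|_1$, then $\sum_i a_i(\mathbf y_i-\mathbf r_i)=0$, so the values $\mathbf y_i-\mathbf r_i$ can be fitted exactly on the circuit.

It remains to see that the maximum in (1), if positive, is attained on a circuit. It is attained at an extreme point $\mathbf a$. If the support of $\mathbf a$ carried two independent dependencies, it would carry a dependency $\mathbf c\neq0$ with $\sum_i\operatorname{sgn}(a_i)c_i=0$. Then $\mathbf a\pm\delta\mathbf c$ would be feasible for small $\delta$, a contradiction. □

In particular $\varepsilon_s\le\varepsilon_0$. To compare them in the other direction, we keep only the support vectors of the smallest tube. Call the data *balanced* if there are weights $\mu_i>0$ with

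$$\|\mathbf y_i\|=1\ \text{ for all } i,\qquad \sum_i\mu_i=1,\qquad \sum_i\mu_i\,\mathbf y_i\hat{\mathbf x}_i'=0.\tag{2}$$

**Lemma 3** (Reduction to support vectors). *Balanced data have $\varepsilon_0=1$. If all balanced data in $\mathbb R^n\times\mathbb R^m$ have $\varepsilon_s\ge1/\gamma$, then $J(n,m)\le\gamma$.*

**Proof.** By (2), every $\mathbf W$ satisfies

$$1=\sum_i\mu_i\,\mathbf y_i'(\mathbf y_i-\mathbf W\hat{\mathbf x}_i)\le\max_i\|\mathbf y_i-\mathbf W\hat{\mathbf x}_i\|,$$

with equality for $\mathbf W=0$.

Now take any data with $\varepsilon_0>0$. Subtract an optimal fit from the responses and rescale, so that $\varepsilon_0=1$ and $\mathbf W=0$ is optimal. By (1), the ratio $\varepsilon_s/\varepsilon_0$ is unchanged.

The origin lies in the convex hull of the matrices $\mathbf y_i\hat{\mathbf x}_i'$ with $\|\mathbf y_i\|=1$. Otherwise some $\mathbf W$ would have $\mathbf y_i'\mathbf W\hat{\mathbf x}_i>0$ for all such $i$, and a small multiple of $\mathbf W$ would give a narrower tube. Keep the points that have positive weight in a convex combination equal to the origin. These form balanced data, and discarding points cannot increase $\varepsilon_s$. □

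## 3. Constructing data that need a wide tube

We choose the responses first and then take predictors orthogonal to them, as in the Gale transform of a point set. Let $\mathbf Y$ have rank $m$ and satisfy $\mathbf Y'\mathbf e=0$. Let the columns of $\mathbf X$ be a basis of the orthogonal complement of $\mathbf e$ and the columns of $\mathbf Y$. There are then $n=\ell-m-1$ predictors, and $\mathscr A$ is the column space of $\mathbf Y$. Hence

$$\varepsilon_s=\max_{\|\mathbf p\|=1}\frac{\|\mathbf Y'\mathbf Y\mathbf p\|}{\|\mathbf Y\mathbf p\|_1}.\tag{3}$$

If the $\mathbf y_i$ are unit vectors, the data are balanced with equal weights.

For two responses we write $\mathbf p(\theta)=(\cos\theta,\sin\theta)'$ and $\mathbf p^\perp(\theta)=(-\sin\theta,\cos\theta)'$, so that $\mathbf p(\phi)'\mathbf p^\perp(\theta)=\sin(\phi-\theta)$.

**Theorem 4** (Data with a wide tube). *Suppose that $q=n+3$ is not a power of two. There are $q$ points in $\mathbb R^n\times\mathbb R^2$ with $\varepsilon_0=1$ and $\varepsilon_s=1/\gamma_q$. Every $n+2$ of them form a circuit.*

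**Proof.** Let $k\ge3$ be an odd divisor of $q$. The $q$ lines through the origin at angles $i\pi/q$ split into families of $k$ equally spaced lines. Each family carries the vertices of a regular $k$-gon centered at the origin, one on each line. So we can choose signs such that the vectors $\mathbf y_i=\pm\mathbf p(i\pi/q)$, $i=1,\ldots,q$, sum to zero. Construct $\mathbf X$ as above. By Lemma 3, $\varepsilon_0=1$.

We have $\mathbf Y'\mathbf Y=(q/2)\mathbf I$ and

$$\|\mathbf Y\mathbf p^\perp(\theta)\|_1=\sum_{i=1}^q|\sin(i\pi/q-\theta)|.$$

This sum has period $\pi/q$ and is concave on $[0,\pi/q]$. Its minimum is therefore its value at $\theta=0$, which is $\cot(\pi/(2q))$. Eq. (3) gives $\varepsilon_s=1/\gamma_q$.

A nonzero dependency has at most one zero entry, and the zero can be placed at any point. This proves the last statement. □

For $n=2$ one can take $\mathbf x_i=\mathbf p(2\pi i/5)$ and $\mathbf y_i=\mathbf p(4\pi i/5)$. These data send a regular pentagon to a pentagram.

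## 4. Bounding the tube for two responses

For balanced data with $\mathbf y_i=\mathbf p(\phi_i)$, each vector with entries $\mu_i\sin(\phi_i-\theta)$ is a dependency. Using these in (1) and averaging over θ gives the bound $4/\pi$. To do better, we find one more dependency that $\mathbf Y'$ maps to zero. Subtracting it leaves $\mathbf Y'\mathbf a$ unchanged and can lower $\|\mathbf a\|_1$.

### 4.1. Zigzags

**Definition 5** (Zigzag). Let $r$ be odd, and let $(s_j)_{j\in\mathbb Z}$ be strictly increasing with $s_{j+r}=s_j+\pi$. A *zigzag of order $r$* is a continuous function ζ that has slope $(-1)^j$ on $[s_j,s_{j+1}]$ and satisfies $\zeta(\phi+\pi)=-\zeta(\phi)$. Its *nodes* $\theta_j$ are defined by

$$\zeta(\phi)=(-1)^j(\phi-\theta_j)\quad\text{for }\phi\in[s_j,s_{j+1}].$$

The nodes satisfy $\theta_{j+r}=\theta_j+\pi$, but they need not be increasing. If $r=1$, then $\sin\zeta(\phi)=\sin(\phi-\theta_0)$ for all φ.

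If $r\ge3$, both slopes occur in every interval of length π. Since $2\zeta(\phi)=\zeta(\phi)-\zeta(\phi-\pi)$, it follows that $|\zeta|<\pi/2$. Continuity gives $s_{j+1}=(\theta_j+\theta_{j+1})/2$. Hence the gaps $\alpha_j=\theta_{j+1}-\theta_j$ satisfy

$$|\alpha_j|=2|\zeta(s_{j+1})|<\pi,\qquad \alpha_{j-1}+\alpha_j=2(s_{j+1}-s_j)>0.\tag{4}$$

For $r\ge3$, put $\tau_j=\tan(\alpha_j/2)$ and

$$g_j(\phi)=\sin(\phi-\theta_j)-(-1)^j\sin\zeta(\phi).$$

By (4), $\tau_{j-1}+\tau_j>0$. Also $\tau_{j+r}=\tau_j$ and $g_{j+r}=-g_j$.

**Lemma 6** (Zigzag identity). *For a zigzag of order $r\ge3$ and every φ,*

$$\sum_{j=1}^r(\tau_{j-1}+\tau_j)\,|g_j(\phi)|=2\cos\zeta(\phi).$$

**Proof.** We first show that $g_j\ge0$ on $[s_j,s_j+\pi]$. With $A=\phi-\theta_j$ and $B=(-1)^j\zeta(\phi)$,

$$g_j(\phi)=2\sin\frac{A-B}2\,\cos\frac{A+B}2.$$

Both $A-B$ and $A+B$ are nondecreasing in φ. At $\phi=s_j$ we have $A=B=\beta$ for some $|\beta|<\pi/2$. At $\phi=s_j+\pi$ we have $A=\beta+\pi$ and $B=-\beta$. So $A-B$ stays in $[0,2\pi)$ and $A+B$ stays in $(-\pi,\pi]$, and both factors are nonnegative.

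Next, the terms in ζ cancel in $g_j+g_{j+1}$, and the sum-to-product formulas give

$$\tau_j\big(g_j(\phi)+g_{j+1}(\phi)\big)=\cos(\phi-\theta_{j+1})-\cos(\phi-\theta_j).\tag{5}$$

Let $\phi\in[s_k,s_{k+1}]$. The sum in the lemma may be taken over any $r$ consecutive indices. We take $j=k-r+1,\ldots,k$, for which $g_j(\phi)\ge0$. Since $g_k(\phi)=g_{k-r}(\phi)=0$, the sum equals

$$\sum_{j=k-r}^{k-1}\tau_j\big(g_j(\phi)+g_{j+1}(\phi)\big).$$

By (5), this telescopes to $\cos(\phi-\theta_k)-\cos(\phi-\theta_k+\pi)=2\cos\zeta(\phi)$. □

The next lemma is a standard use of the Borsuk–Ulam theorem, as in the Hobby–Rice theorem [9] and the theory of perfect splines [15]. The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^{q+1}$ to $\mathbb R^q$ has a zero [13].

**Lemma 7** (Existence of a zigzag dependency). *Let $q$ be odd. For any vectors $\mathbf z_1,\ldots,\mathbf z_\ell\in\mathbb R^q$ and angles $\phi_1,\ldots,\phi_\ell$, there is a zigzag ζ of order at most $q$ with $\sum_i\mathbf z_i\sin\zeta(\phi_i)=0$.*

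**Proof.** The real trigonometric polynomials with frequencies $1,3,\ldots,q$ form a space of dimension $q+1$. A nonzero member $P$ satisfies $P(\phi+\pi)=-P(\phi)$ and has at most $q$ zeros in $[0,\pi)$. So it changes sign at an odd number $r\le q$ of points in that interval. The function

$$\zeta_P(\phi)=\frac12\int_{\phi-\pi}^{\phi}\operatorname{sgn}P(s)\,ds$$

has slope $\operatorname{sgn}P(\phi)$ away from the zeros of $P$, and it is a zigzag of order $r$. The map $P\mapsto\sum_i\mathbf z_i\sin\zeta_P(\phi_i)$ is odd. It is continuous on the unit sphere by dominated convergence, so it has a zero. □

### 4.2. The sharp factor

**Theorem 8** (Size of the tube for two responses). *For every even $n\ge0$,*

$$J(n,2)=\frac{2}{n+3}\cot\frac{\pi}{2(n+3)}.$$

**Proof.** Let $q=n+3$, which is odd. Theorem 4 gives $J(n,2)\ge\gamma_q$. By Lemma 3, it suffices to prove $\varepsilon_s\ge1/\gamma_q$ for balanced data.

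Write $\mathbf y_i=\mathbf p(\phi_i)$ and $\mathbf M=\sum_i\mu_i\mathbf y_i\mathbf y_i'$. The trace of $\mathbf M$ is 1. If $\mathbf M$ is singular, then every $\mathbf y_i$ equals $\pm\mathbf y_1$, and the dependency $a_i=\mu_i\mathbf y_i'\mathbf y_1$ gives $\varepsilon_s\ge1\ge1/\gamma_q$. So assume that $\mathbf M$ is positive definite.

Apply Lemma 7 to the vectors $\mathbf z_i=\mu_i(\hat{\mathbf x}_i',\mathbf y_i')'\in\mathbb R^q$. We obtain a zigzag of order $r\le q$ with

$$\sum_i\mu_i\sin\zeta(\phi_i)\,\hat{\mathbf x}_i=0,\qquad \sum_i\mu_i\sin\zeta(\phi_i)\,\mathbf y_i=0.\tag{6}$$

If $r=1$, the second equation would say $\mathbf M\mathbf p^\perp(\theta_0)=0$. Hence $r\ge3$.

Let $\mathbf a^j$ have entries $\mu_i g_j(\phi_i)$. By (2) and (6), $\mathbf a^j\in\mathscr A$ and $\mathbf Y'\mathbf a^j=\mathbf M\mathbf p^\perp(\theta_j)$. With $h(\theta)=\|\mathbf M\mathbf p^\perp(\theta)\|$, Eq. (1) gives

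$$h(\theta_j)\le\varepsilon_s\sum_i\mu_i|g_j(\phi_i)|.$$

Multiply by $\tau_{j-1}+\tau_j>0$, sum over $j=1,\ldots,r$, and regroup the left side. By Lemma 6,

$$\sum_{j=1}^r\tau_j\big(h(\theta_j)+h(\theta_{j+1})\big)\le2\varepsilon_s\sum_i\mu_i\cos\zeta(\phi_i)\le2\varepsilon_s.\tag{7}$$

If $\mathbf R$ is the rotation by $\pi/2$, then $h(\theta)=\|\mathbf R'\mathbf M\mathbf R\,\mathbf p(\theta)\|$, and $\mathbf R'\mathbf M\mathbf R$ is positive definite with trace 1. By (4), Theorem A.2 in the appendix applies. It shows that the left side of (7) is at least $r\tan(\pi/(2r))$. This expression decreases with $r$, so

$$2\varepsilon_s\ge q\tan\frac{\pi}{2q}=\frac2{\gamma_q}.\qquad\square$$

The values for $n=0,2,4,6$ are $1.1547$, $1.2311$, $1.2518$ and $1.2603$, and the limit is $4/\pi=1.2732$. Monotonicity in $n$, Theorem 4 and the expansion of the cotangent give the following bounds in the other cases.

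**Corollary 9** (Odd numbers of predictors). *For odd $n$, $\gamma_{n+2}\le J(n,2)\le\gamma_{n+4}$. The lower bound improves to $\gamma_{n+3}$ unless $n+3$ is a power of two. As $n\to\infty$ through all integers,*

$$J(n,2)=\frac4\pi-\frac{\pi}{3n^2}+O(n^{-3}).$$

## 5. Extending to soft tubes and projections

For $1/\ell\le D\le1$, the reduced convex hull of the data is

$$\mathscr S=\Big\{\sum_i u_i(\mathbf x_i,\mathbf y_i)\ \Big|\ \sum_i u_i=1,\ 0\le u_i\le D\Big\}.$$

As in Theorem 5 of [2], a *soft tube* is a tube that contains $\mathscr S$.

**Corollary 10** (Local tubes and soft tubes). *Let $n$ be even and $m=2$.*

(i) *If every set of at most $n+2$ data points has a hard ε-tube, then the data have a hard $\gamma_{n+3}\varepsilon$-tube.*

(ii) *If the reduced convex hulls of $\mathscr D^+(\mathbf p)$ and $\mathscr D^-(\mathbf p)$ are strictly separable for every unit vector $\mathbf p$, then the data have a soft $\gamma_{n+3}\varepsilon$-tube.*

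*The factor cannot be lowered in* (i), *nor in* (ii) *for any fixed $D\in(0,1]$.*

**Proof.** Part (i) follows from Theorems 2 and 8, and it is sharp by Theorems 2 and 4.

For (ii), the reduced hulls of the shifted data are translates of the polytope $\mathscr S$, so we apply Theorem 8 to its vertices. For sharpness, repeat each point of Theorem 4 a total of $\lceil1/D\rceil$ times. The reduced hull is then the full hull, and we let ε decrease to $\varepsilon_s$. □

The proofs of Lemma 3 and of the upper bound in Theorem 8 never use that the first coordinate of $\hat{\mathbf x}_i$ is 1. They hold for arbitrary vectors $\hat{\mathbf x}_i\in\mathbb R^{n+1}$ when $\varepsilon_s$ is defined by (1). This yields a result about normed spaces.

**Corollary 11** (Projecting onto a Euclidean plane). *Let $d\ge3$ be odd. Let $H$ be a two-dimensional subspace of a $d$-dimensional real normed space, and suppose that the norm is Euclidean on $H$. Then there is a linear projection onto $H$ of norm at most $\gamma_d$. The constant is best possible.*

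**Proof.** Put $n=d-3$. Identify the space with $\mathbb R^{n+1}\times\mathbb R^2$, so that $H$ is the second factor with its usual norm. The projections onto $H$ are the maps $(\hat{\mathbf x},\mathbf y)\mapsto(0,\mathbf y-\mathbf W\hat{\mathbf x})$.

Take any finite subset of the unit ball as data. For $\mathbf a\in\mathscr A$, the vector $\sum_i a_i(\hat{\mathbf x}_i,\mathbf y_i)=(0,\mathbf Y'\mathbf a)$ has norm at most $\|\mathbf a\|_1$. Hence $\varepsilon_s\le1$, and some $\mathbf W$ has all residuals at most $\gamma_d$. These matrices form a closed set, which is bounded once the $\hat{\mathbf x}_i$ span $\mathbb R^{n+1}$. By compactness, one $\mathbf W$ serves for the whole unit ball.

For sharpness, take the data of Theorem 4. Let the unit ball be the convex hull of the points $\pm(\hat{\mathbf x}_i,\mathbf y_i)$ and the disc of radius $\varepsilon_s$ in $H$. By (1), this ball meets $H$ in exactly that disc. Every projection sends some data point to a vector of Euclidean length at least $\varepsilon_0$. Its norm is therefore at least $\varepsilon_0/\varepsilon_s=\gamma_d$. □

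## 6. Analyzing more than two responses

Adding responses cannot make the factor arbitrarily large while the number of predictors is fixed. We prove this by drawing a random dependency. The determinant calculation is of the kind used in volume sampling [4].

**Theorem 12** (Bound independent of the number of responses). *For all $n$ and $m$, $J(n,m)\le\sqrt{n+2}$.*

**Proof.** Take balanced data. Let $N\le n+1$ be the dimension of the span of the $\hat{\mathbf x}_i$. Choose coordinates in this span such that $\sum_i\mu_i\hat{\mathbf x}_i\hat{\mathbf x}_i'=\mathbf I_N$. Draw indices $i_0,\ldots,i_N$ independently with probabilities $\mu_i$, and put

$$c_k=(-1)^k\det(\hat{\mathbf x}_{i_j})_{j\ne k}.$$

Then $\sum_kc_k\hat{\mathbf x}_{i_k}=0$. By (1) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_kc_k\mathbf y_{i_k}\Big\|^2\le\varepsilon_s^2\,(N+1)\sum_kc_k^2.\tag{8}$$

For $t$ independent copies of a random vector $\mathbf z\in\mathbb R^t$, the Cauchy–Binet formula gives $E\det(\mathbf z_1,\ldots,\mathbf z_t)^2=t!\det E\,\mathbf z\mathbf z'$. Hence $E\,c_k^2=N!$.

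The $s$th coordinate of $\sum_kc_k\mathbf y_{i_k}$ is the determinant with columns $(y_{i_ks},\hat{\mathbf x}_{i_k}')'$. By (2), these columns have a block diagonal second moment matrix. So the determinant has mean square $(N+1)!\sum_i\mu_iy_{is}^2$. Summing over $s$ and taking expectations in (8) gives

$$(N+1)!\le\varepsilon_s^2\,(N+1)\,(N+1)!.$$

Thus $\varepsilon_s\ge1/\sqrt{N+1}$, and Lemma 3 applies. □

By the argument of Corollary 11, a Euclidean subspace of codimension $N$ in a finite-dimensional normed space admits a projection of norm at most $\sqrt{N+1}$. The classical bound for arbitrary subspaces is $1+\sqrt N$ [6].

With a kernel, $n$ is the dimension of the feature space and may be unbounded. The next proposition covers this case and shows that Theorem 12 has the right order. Both parts translate known results. Let $\mathbf p$ be uniform on the unit sphere of $\mathbb R^m$, and put

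$$\lambda_m=m\,E|p_1|=\frac{m\,\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)}\le\sqrt m.$$

This is the projection constant of Euclidean $m$-space [7,17].

**Proposition 13** (Many predictors). (i) *$\sup_nJ(n,m)=\lambda_m$.* (ii) *There is an absolute constant $c>0$ such that $J(n,m)\ge c\sqrt{\min(m,n-1)}$ for $n\ge2$.*

**Proof.** (i) For balanced data, the dependency $a_i=\mu_i\mathbf p'\mathbf y_i$ gives

$$\sum_i\mu_i(\mathbf p'\mathbf y_i)^2\le\varepsilon_s\sum_i\mu_i|\mathbf p'\mathbf y_i|.$$

Averaging over $\mathbf p$ yields $\varepsilon_s\ge1/\lambda_m$. Conversely, apply the construction of Section 3 to centrally symmetric sets of unit vectors that become uniformly distributed. Then $\mathbf Y'\mathbf Y/\ell\to\mathbf I/m$, and $\|\mathbf Y\mathbf p\|_1/\ell\to E|p_1|$ uniformly over unit vectors $\mathbf p$. By (3), $\varepsilon_s\to1/\lambda_m$.

(ii) Kashin's theorem [11] provides $c>0$ such that each $\mathbb R^{2k}$ has a $k$-dimensional subspace on which $\|\mathbf a\|_1\ge c\sqrt{2k}\,\|\mathbf a\|$. Take $k=\min(m+1,n)$. Let the columns of $\mathbf Y$ be $k-1$ orthonormal vectors in this subspace that are orthogonal to $\mathbf e$. The construction of Section 3 gives $k$ predictors and $\varepsilon_s\le1/(c\sqrt{2k})$. The least squares fit is zero, so $2k\,\varepsilon_0^2\ge\sum_i\|\mathbf y_i\|^2=k-1$. Hence $\varepsilon_0/\varepsilon_s\ge c\sqrt{k-1}$. □

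## 7. Discussion

For a vector response, separating the shifted data determines the size of the tube only up to a factor. For $m,n\ge1$ this factor has order $\sqrt{\min(m,n)}$. For two responses and an even number of predictors it is exactly $\gamma_{n+3}$, and it is attained when the residuals lie on equally spaced lines. By Theorem 2, the same factor compares the best joint fit with the worst of the best scalar fits over all directions of the response.

We have not determined $J(n,2)$ for odd $n$. A zigzag must have odd order, so the upper bound in Corollary 9 pays for one predictor too many. We conjecture that $J(n,2)=\gamma_{n+3}$ whenever $n+3$ is not a power of two.

The powers of two raise a separate difficulty. The intercept requires the responses in Theorem 4 to sum to zero. When $q$ is a power of two, no choice of signs achieves this, because $z^q+1$ is irreducible over the rationals. The same obstruction appears in Reinhardt's problem on extremal polygons [16], so the formula may have true exceptions at $n=1,5,13,\ldots$. It is also open whether $n+m+1$ points suffice for the worst case when $m\ge3$.

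## Appendix

This appendix proves the inequality used in (7). When the angles increase, it bounds the perimeter of a centrally symmetric polygon circumscribed about an ellipse. Let $\mathbf A$ be a symmetric $2\times2$ matrix with eigenvalues $a\ge b>0$. Then $h(\theta)=\|\mathbf A\mathbf p(\theta)\|$ is the support function of an ellipse with semiaxes $a$ and $b$. For $|\eta-\xi|<\pi$, define

$$F(\xi,\eta)=\big(h(\xi)+h(\eta)\big)\tan\frac{\eta-\xi}2.$$

A *sinusoid* is a linear combination of $\cos\theta$ and $\sin\theta$, and a dot denotes a derivative. The following lemma is a form of Graves's theorem on confocal ellipses [19].

**Lemma A.1** (Sliding two tangents). *If ξ and η both move according to $d\theta/dt=h(\theta)$, then $G(\xi,\eta)=F(\xi,\eta)-\int_\xi^\eta h$ is constant.*

**Proof.** With $\alpha=\eta-\xi$,

$$\frac{\partial G}{\partial\eta}=\frac{h(\xi)-h(\eta)\cos\alpha+\dot h(\eta)\sin\alpha}{1+\cos\alpha}.$$

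Now $h^2=\mathbf p'\mathbf A^2\mathbf p$ and $h\dot h=\mathbf p'\mathbf A^2\mathbf p^\perp$. Also $\mathbf p(\xi)=\mathbf p(\eta)\cos\alpha-\mathbf p^\perp(\eta)\sin\alpha$. Therefore

$$h(\eta)\frac{\partial G}{\partial\eta}=\frac{h(\xi)h(\eta)-\mathbf p(\xi)'\mathbf A^2\mathbf p(\eta)}{1+\cos\alpha}.$$

The right side is symmetric in ξ and η, while $G$ is antisymmetric. So $h(\xi)\,\partial G/\partial\xi$ is the negative of the same expression, and $dG/dt=0$. □

**Theorem A.2** (Polygons about an ellipse). *Let $r\ge2$ and $\theta_{j+r}=\theta_j+\pi$. Suppose that the gaps $\alpha_j=\theta_{j+1}-\theta_j$ satisfy $|\alpha_j|<\pi$ and $\alpha_{j-1}+\alpha_j>0$ for all $j$. Then*

$$S:=\sum_{j=1}^rF(\theta_j,\theta_{j+1})\ge(a+b)\,r\tan\frac{\pi}{2r}.$$

**Proof.** *Step 1: making all gaps positive.* Suppose $\xi<\eta\le\omega<\xi+\pi$, and let $g$ be the sinusoid that agrees with $h$ at ξ and ω. Since $\mathbf p(\eta)$ is a nonnegative combination of $\mathbf p(\xi)$ and $\mathbf p(\omega)$, the triangle inequality gives $h(\eta)\le g(\eta)$. Every sinusoid satisfies $\int_\xi^\eta g=(g(\xi)+g(\eta))\tan\frac{\eta-\xi}2$. Hence

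$$F(\xi,\eta)+F(\eta,\omega)\le\int_\xi^\omega g=F(\xi,\omega).$$

If $\alpha_j\le0$, then $\theta_{j-1}<\theta_{j+1}\le\theta_j$. As $F$ is antisymmetric, the last inequality gives

$$F(\theta_{j-1},\theta_{j+1})\le F(\theta_{j-1},\theta_j)+F(\theta_j,\theta_{j+1}).$$

No two consecutive gaps are nonpositive, so we may delete all such $\theta_j$ at once without increasing $S$. The remaining gaps lie in $(0,\pi)$, so there are at least two per period. Since $r\tan(\pi/(2r))$ decreases with $r$, it suffices to treat positive gaps.

*Step 2: sliding one angle to the minor axis.* Move every $\theta_j$ according to $d\theta/dt=h(\theta)$. This flow preserves order and commutes with translation by π. We have

$$S=\int_0^\pi h+\sum_{j=1}^rG(\theta_j,\theta_{j+1}),$$

so $S$ is constant by Lemma A.1. The speed is at least $b>0$, so we may stop when $h(\theta_0)=b$.

*Step 3: comparing with area.* This step follows the usual proof of Bonnesen's inequality [14]. Given numbers $v_j$ with $v_{j+r}=v_j$, let $\tilde v$ take the value $v_j$ at $\theta_j$ and be a sinusoid on each $[\theta_j,\theta_{j+1}]$. Integration by parts on each interval gives

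$$Q(v):=\int_{\theta_0}^{\theta_0+\pi}\big(\tilde v^2-\dot{\tilde v}^2\big)=\sum_{j=1}^r\frac{2v_jv_{j+1}-(v_j^2+v_{j+1}^2)\cos\alpha_j}{\sin\alpha_j}.$$

Wirtinger's inequality [8] states that $\int f^2\le\int\dot f^2$ when $f$ is continuous and piecewise smooth on an interval of length π and vanishes at both ends. By Step 2, it applies to $\tilde v$ for $v_j=h_j-b$, where $h_j=h(\theta_j)$. Expanding the sum, we obtain

$$0\ge Q(h-b)=Q(h)-2bS+2b^2\sum_{j=1}^r\tan\frac{\alpha_j}2.\tag{A.1}$$

By convexity of the tangent, the last sum is at least $r\tan(\pi/(2r))$.

The interpolant $\tilde h$ is the support function of the $2r$-gon circumscribed about the ellipse with outer normals $\mathbf p(\theta_j)$. The area of this polygon is $\frac12\int_0^{2\pi}(\tilde h^2-\dot{\tilde h}^2)=Q(h)$. Its image under $\mathbf A^{-1}$ is a $2r$-gon circumscribed about the unit circle. The area of the image is the sum of the tangents of half its exterior angles, which is at least $2r\tan(\pi/(2r))$ by the same convexity. Thus $Q(h)\ge2ab\,r\tan(\pi/(2r))$.

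Substituting both bounds into (A.1) gives

$$2bS\ge2(ab+b^2)\,r\tan\frac{\pi}{2r},$$

and dividing by $2b$ completes the proof. □
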